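# On the Price of Batching in Best-Arm Identification with Combinatorially Structured Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In best-arm identification with probes, each measurement reveals noisy rewards for a subset of the $K$ arms, chosen from a given family. We ask how many more probes are needed if they must be sent out in $R$ batches. When every probe reads a single arm and a lower bound on the gap is known, $\log^*K$ batches are as good as full adaptivity, up to a constant factor. We show that over general families of probes, the worst-case ratio between the optimal $R$-batch and the optimal sequential probe complexity is
$$\Theta\Big(R\big((\log K)^{1/R}-1\big)\Big)\qquad\text{for all }1\le R\le K^{1/(\log\log K)^3}.$$
The ratio falls to order $\log\log K$ after $\log\log K$ batches and then stays there. To keep it bounded, $K^{1-o(1)}$ batches are necessary and $K$ are sufficient.

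## 1. Introduction

Suppose that a road authority wants to find its worst road segment by sending out trucks, each of which reports noisy measurements of the segments it inspects. This is the motivating example of Wu et al. (2015), who call the segments *arms* and the sets that can be inspected together *probes*. Their cost measure is the number of probes used. An authority that owns a fleet, however, will send out many trucks each morning and read the reports in the evening. If it wants the answer in $R$ days, how many more trips must it pay for?

For single-arm probes the answer is reassuring. Given a lower bound on the gap, $R$ batches cost only a factor $\log^{(R)}K$, the $R$-fold iterated logarithm. This is tight for fixed $R$, and $\log^*K$ batches cost a constant factor (Agarwal et al., 2017; see also Jin et al., 2019). Iterated logarithms also govern the sparse product problems of Peng & Yang (2026). Tuynman & Degenne (2025) study a different reason for needing batches, namely that the difficulty of the instance is unknown. Work on richer feedback has concentrated on fully sequential algorithms, for disjoint probes (Chen et al., 2024) and for feedback graphs at vanishing error probability (Russo et al., 2025). For general probes, the covering arguments of Wu et al. (2015) show that one batch costs at most a factor $O(\log K)$, and we know of no better bound for larger $R$. The nearest trade-offs concern stochastic submodular cover, where the upper and lower bounds differ by logarithmic factors (Agarwal et al., 2019; Ghuge et al., 2021).

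In this paper we determine the price of batching for general probes. The table gives its order of growth in $K$.

| Number of batches | Single-arm probes | Worst probe set (this paper) |
|---|---|---|
| $2$ | $\log\log K$ | $\sqrt{\log K}$ |
| fixed $R$ | $\log^{(R)}K$ | $(\log K)^{1/R}$ |
| $\log\log K$ to $K^{1/(\log\log K)^3}$ | $1$ | $\log\log K$ |
| $K^{1-\eta}$, fixed $\eta\in(0,1)$ | $1$ | unbounded |
| $K$ | $1$ | $1$ |

The upper bound, in Section 3, holds for every probe set. Since no constant-factor formula for the sequential complexity is available, we extract an elimination rule from the optimal sequential algorithm itself. The lower bounds, in Section 4, use probe sets on which the *order* of the probes matters. A sequential algorithm makes one pass over the available routes, while a batched algorithm must pay for several. All proofs are in the appendix.

## 2. Preliminaries

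### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, use natural logarithms, and set
$$L=\log K,\qquad \varphi(R)=R\,(L^{1/R}-1).$$
The function $\varphi$ decreases to $\log L$, and $\varphi(R)\le(e-1)\log L$ for $R\ge\log L$. Throughout, $K$ exceeds a large universal constant, and $c,C$ denote positive universal constants.

A random set is *$\sigma$-random* if it contains each element independently with probability $\sigma$. It is *$\sigma$-sparse* if it contains the elements independently with probabilities at most $\sigma$. A $\sigma$-sparse set can be coupled to lie inside a $\sigma$-random one. A family of sets is *increasing* if it is closed under taking supersets.

### 2.2. Problem Formulation

We use the model of Wu et al. (2015), with the noise rescaled. A known family $\mathcal P\subset2^{[K]}$ of probes covers $[K]$. Using $p\in\mathcal P$ gives one *reading* of each arm in $p$. All readings are independent, and those of arm $i$ have a fixed $1$-sub-Gaussian distribution with mean $\mu_i$. The means are unknown, but the best mean $\mu^\star=\mu_{i^\star}$ exceeds all others by at least a known $\Delta$. All results hold for every $0<\Delta\le L^{-1/2}$, a range in which rounding fractional covers costs only a constant factor.

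An *$R$-batch algorithm* selects a multiset of probes, sees their readings, and repeats this at most $R$ times. Both the size and the content of a batch may depend on earlier batches and on internal randomness. The algorithm is *admissible* if it returns $i^\star$ with probability at least $3/4$ in every environment above. Another fixed error probability in $(0,1/2)$ changes only constants, by a majority vote among parallel copies.

Let $N_R$ be the least $N$ for which some admissible $R$-batch algorithm never uses more than $N$ probes. Let $N_\infty$ be the same quantity with no limit on batches, and put
$$T=\Delta^2N_\infty .$$
The *price of batching* on $\mathcal P$ is $N_R/N_\infty$.

### 2.3. Set Multi-Cover Problems

For $x\in[0,\infty)^K$ and $J\subset[K]$, define
$$\|x\|=\min\Big\{\sum_ps_p:\ s\ge0,\ \sum_{p\ni i}s_p\ge x_i\text{ for all }i\Big\},\qquad \mathcal C(J)=\|\mathbf 1_J\|.$$
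The function $\|\cdot\|$ is monotone, convex and positively homogeneous. Let $\mathcal C_{\rm IP}(J,n)$ be the least number of probes that read every arm of $J$ at least $n$ times. Then
$$\mathcal C_{\rm IP}(J,n)\le17\,n\,\mathcal C(J)\qquad\text{for }n\ge L.\tag{1}$$
To see this, draw $\lceil16n\,\mathcal C(J)\rceil$ independent probes in proportion to an optimal fractional cover. By Chernoff's bound, each arm of $J$ is read fewer than $n$ times with probability at most $e^{-2n}<1/K$.

## 3. Finding the Best Arm in Few Batches

### 3.1. Filtering the Survivors

A sequential algorithm with budget $T/\Delta^2$ can give $t/\Delta^2$ readings only to a set of arms with cover cost at most $T/t$. We would like our candidate set to be equally cheap after that many readings. This does not follow directly, since the sequential algorithm may give up on arms that happen to lie in an expensive group of survivors. The next lemma provides a rule for doing so safely.

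**Lemma 1 (Filter).** *For every $\mathcal P$ and $\Delta$ there is a map assigning to $V\subset U\subset[K]$ a set $F(U,V)\subset V$, with the following properties.*

*(a) If $U$ and $i\in U$ are fixed and $Z$ is $L^{-4}$-sparse, then $i\in F\big(U,(U\cap Z)\cup\{i\}\big)$ with probability at least $1-2/L$.*

*(b) Let $t\in[\log L,L]$ be an integer and $i^\star$ a fixed arm. Suppose $V\subset U\subset Y\cup\{i^\star\}$ are random sets and $Y$ is $e^{-3t}$-sparse. If $Z$ is $e^{-t}$-sparse and independent of $(U,V)$, then $\mathcal C(F(U,V)\cap Z)\le8T/t$ with probability at least $1-2/K$.*

The filter plays a role similar to a monotone contention resolution scheme (Chekuri et al., 2014). Its construction, in Appendix A.1, uses hypercontractivity to attribute failures to local witnesses, in the spirit of Bourgain's appendix to Friedgut (1999). It is important that one map serves all values of $t$. This lets us try every threshold at once, without knowing $\mu^\star$.

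### 3.2. Filtered Elimination with Probes

**Algorithm 1** FilteredEliminationWithProbes (FEWP)

1. Replace $R$ by $\min\{R,\lfloor\log L\rfloor\}$. Set $A_1=[K]$ and $t_r=\lceil\max\{\log L,L^{r/R}\}\rceil$.
2. For $r=1,\dots,R-1$:
   - Use an optimal multi-cover of $A_r$ to obtain, for each $i\in A_r$, three empirical means $\hat\mu_i^1,\hat\mu_i^2,\hat\mu_i^3$. Each is based on its own $\lceil72t_r/\Delta^2\rceil$ new readings.
   - For every $\theta\in(\Delta/3)\mathbb Z$, let
   $$U_\theta=\{i\in A_r:\hat\mu^1_i\ge\theta\},\quad V_\theta=\{i\in U_\theta:\hat\mu^2_i\ge\theta\},\quad W_\theta=\{i\in F(U_\theta,V_\theta):\hat\mu^3_i\ge\theta\}.$$
   - Let $A_{r+1}$ be the largest of the nested sets $\bigcup_{\theta'\ge\theta}W_{\theta'}$ whose cost $\mathcal C$ is at most $15T/t_r$.
3. Use an optimal multi-cover to read each arm of $A_R$ another $\lceil16L/\Delta^2\rceil$ times. Return the arm with the best mean on these readings, or any arm if $A_R$ is empty.

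**Theorem 2.** *For every probe set and every $R\ge1$, FEWP is admissible and uses at most $C\varphi(R)N_\infty$ probes.*

The proof is in Appendix A.2. The threshold just below $\mu^\star$ retains the best arm. The $k$-th threshold from there upwards contributes a set of cost $O(T/(k^2t_r))$, and these costs are summable. Hence each batch after the first uses $O(L^{1/R}N_\infty)$ probes. The theorem concerns probe complexity only, and we do not claim that $F$ can be computed efficiently.

With very many batches, a sequential algorithm can instead be simulated from queues of stored readings, a device that Joulani et al. (2013) use for delayed feedback.

**Proposition 3.** *For every probe set, $N_R\le C\,(1+\mathcal C([K])/R)\,N_\infty$. In particular, $N_K=O(N_\infty)$.*

## 4. Lower Bounds

### 4.1. Probe Sets Built from Itineraries

Fix $m=2^h\le L$ and an ordered set $[Q]$ of *routes*. An *itinerary* is a tuple $I=(I_0,\dots,I_h)$ of sets of routes with $|I_j|=2^j$ and $\max I_j<\min I_{j+1}$. We call $I_j$ its *stage $j$*. Put
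$$d_j=2^{m-2^j},\qquad M=d_0=2^{m-1},$$
so that $d_h=1$.

Let $\mathcal I$ be a list of itineraries with $|\mathcal I|M\le K$. Split the arms into *districts* of $M$ arms, the last one possibly smaller. Give each district an itinerary from $\mathcal I$, so that every itinerary belongs to some full district. A *probe of route $a$* is any set that contains at most $d_j$ arms from each district having $a$ in its stage $j$, and no arms from districts whose itinerary omits $a$. Let $\mathcal P(\mathcal I)$ consist of all these probes.

A district thus gets more visits at later stages, but each visit inspects fewer of its arms. A sequential algorithm can go through the routes in order, narrowing down each district between stages. A batched algorithm gains little from a late stage until it knows which arms to inspect.

### 4.2. The Price of Batching

**Theorem 4.** *For every $1\le R\le K^{1/(\log\log K)^3}$, there is a probe set on $K$ arms with $N_R\ge c\,\varphi(R)N_\infty$.*

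This matches Theorem 2. Informally, $\varphi$ arises from compound interest. Once the best arm has $x/\Delta^2$ readings, about $x$ routes of its itinerary are useful. Using every route $\alpha/(R\Delta^2)$ times in a batch then multiplies $x$ by $1+O(\alpha/R)$. To reach $x\approx L$ we need $(1+O(\alpha/R))^R\ge L$, that is, $\alpha=\Omega(\varphi(R))$. The proof shows that, for suitable itineraries, uneven and adaptive use of the routes does no better.

**Theorem 5.** *For every $\eta\in(0,1)$ and all sufficiently large $K$, there is a probe set on $K$ arms with $N_R\ge(\log\log K)^{\eta^4/200}N_\infty$ for all $R\le K^{1-\eta}$.*

Together with Proposition 3, this shows that a constant price on all probe sets takes between $K^{1-o(1)}$ and $K$ batches.

Both theorems follow from a reduction to a deterministic scheduling problem (Appendix A.3), which alters the late readings of one arm as in Simchowitz et al. (2017). The itineraries are placed at random scales of a tree (Appendices A.4 and A.5). Related multi-scale arguments appear in ordering problems (Guruswami et al., 2008) and in prediction (Drucker, 2013).

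## 5. Conclusions

With single-arm probes, a handful of batches captures the benefit of adaptivity. With general probes, the worst-case price of $R$ batches is $\Theta(R((\log K)^{1/R}-1))$ over a nearly polynomial range of $R$, and removing it takes almost linearly many batches.

Several questions remain. Our hard families contain superpolynomially many probes, so the price may be lower for families of polynomial size. We have not determined its exact order between $K^{1/(\log\log K)^3}$ and $K$ batches. It would also be useful to have an efficient filter, and an analogue of Theorem 2 for finding an $\varepsilon$-optimal arm without a gap assumption.

## A. Proofs

We regard the readings as drawn in advance into a table, with one sequence per arm. Under $P_0$ all entries are $\mathcal N(0,1)$. Under $P_i$ those of arm $i$ are $\mathcal N(\Delta,1)$ instead.

### A.1. Proof of Lemma 1

Fix an admissible sequential algorithm $\mathcal A$ with budget $N_\infty$. We begin with two standard bounds.

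**Lemma 6.** *$L\le T$ and $\mathcal C([K])\le5T$.*

*Proof.* Since $KL(P_i,P_0)\le T/2$ for the run of $\mathcal A$, Fano's inequality gives $\frac34L-\log2\le T/2$. Hence $L\le T$.

Let $n_i$ be the number of readings of arm $i$. All arms but at most one are returned with $P_0$-probability at most $1/2$. For these arms, Pinsker's inequality gives $\Delta^2\mathbb E_0n_i/2\ge2(1/4)^2$. So the expected probe counts, multiplied by $4\Delta^2$, cover them fractionally. Thus $\mathcal C([K])\le4T+1\le5T$. □

Next we turn $\mathcal A$ into a rule for partly covering random sets. In the following two lemmas, $t\in[\log L,L]$ and $\sigma=e^{-t}$.

**Lemma 7.** *There is a map $x:2^{[K]}\to[0,1]^K$ such that $\|x(S)\|\le2T/t$ for all $S$, and $\mathbb E\,x_i(S\cup\{i\})\ge1/2$ for every $i$ when $S$ is $\sigma$-random.*

*Proof.* Let $n=\lceil t/\Delta^2\rceil$, $G_0=\mathcal N(0,1)^{\otimes n}$ and $G_1=\mathcal N(\Delta,1)^{\otimes n}$. Under $G_1$, the variable $\log(dG_1/dG_0)$ is $\mathcal N(v/2,v)$ with $v=n\Delta^2\le t+1$. As $t$ is large, the event $\{dG_1/dG_0\le e^t/2\}$ has $G_1$-probability at least $3/4$. Let $G_1'$ be $G_1$ conditioned on this event. Then $dG_1'/dG_0\le1/\sigma$, so $G_0=\sigma G_1'+(1-\sigma)G_0'$ for some distribution $G_0'$.

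Given $S$, draw the first $n$ readings of each arm from $G_1'$ if the arm is in $S$, and from $G_0'$ otherwise. Draw later readings from $\mathcal N(0,1)$, and run $\mathcal A$. Let $X$ consist of the returned arm and all arms read at least $n$ times. On every run, $\mathcal C(X)\le1+N_\infty/n\le2T/t$. By convexity, $x(S)=\mathbb E[\mathbf 1_X\mid S]$ satisfies the same bound.

Now apply the construction to $S\cup\{i\}$, with $S$ being $\sigma$-random. The arms other than $i$ then have their $P_0$ distribution. The event $\{i\in X\}$ does not depend on readings of $i$ after the $n$-th. If the first $n$ had law $G_1$, the event would therefore have probability $P_i(i\in X)\ge3/4$. Replacing $G_1$ by $G_1'$ changes this by at most $1/4$. □

We will use biased hypercontractivity (O'Donnell, 2014, Chapter 10). Let $\{\chi_A\}$ be the orthonormal Fourier basis for functions of a $\sigma$-random set, with $\sigma\le1/2$. For $q\ge2$ and any $g=\sum_A\hat g(A)\chi_A$,
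$$(\mathbb E|g|^q)^{2/q}\le\sum_A(q/\sigma)^{|A|}\,\hat g(A)^2.\tag{2}$$

**Lemma 8.** *There are increasing families $\mathcal B_{i,t}\subset2^{[K]}$, $i\in[K]$, such that membership in $\mathcal B_{i,t}$ does not depend on the element $i$, and:*

*(a) a $\sigma^3$-sparse set lies in $\mathcal B_{i,t}$ with probability at most $1/e$;*

*(b) if $V$ is fixed, $V^\circ=\{i\in V:V\notin\mathcal B_{i,t}\}$ and $Z$ is $\sigma$-sparse, then $\mathcal C(V^\circ\cap Z)\le8T/t$ with probability at least $1-1/K$.*

*Proof.* Let $f_i(S)=x_i(S\cup\{i\})$ and $q=2L$. Define
$$\Psi_i(V)=\sum_{\emptyset\ne A\subset V\setminus\{i\}}(q/\sigma)^{|A|}\hat f_i(A)^2,\qquad\mathcal B_{i,t}=\{V:\Psi_i(V)>(4e)^{-2}\}.$$
If $V$ is $\sigma^3$-sparse, Parseval's identity gives $\mathbb E\Psi_i(V)\le\sum_{A\neq\emptyset}(q\sigma^2)^{|A|}\hat f_i(A)^2\le q\sigma^2\le2/L$. Markov's inequality proves (a).

For (b), couple $Z$ inside a $\sigma$-random set $S$, and put
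$$\bar x=\mathbb E[x(S)\mid S\cap V],\qquad g_i=\mathbb E[f_i(S)\mid S\cap V]=\sum_{A\subset V\setminus\{i\}}\hat f_i(A)\chi_A .$$
Then $\|\bar x\|\le2T/t$, and $\bar x_i=g_i$ whenever $i\in S\cap V$. For $i\in V^\circ$, (2) gives $\mathbb E|g_i-\mathbb Ef_i|^q\le(4e)^{-q}$. Since $\mathbb Ef_i\ge1/2$, we get $\Pr(g_i<1/4)\le e^{-q}=K^{-2}$. So with probability at least $1-1/K$, we have $\mathbf 1_{V^\circ\cap S}\le4\bar x$. □

*Proof of Lemma 1.* Let $D=\lceil2L^3\rceil\le L^4$. Let $b_{i,t}(U)$ be the probability that a $(1/D)$-random subset of $U$ lies in $\mathcal B_{i,t}$. Obtain $F(U,V)$ from $V$ by deleting each $i$ for which some integer $t\in[\log L,L]$ satisfies
$$V\in\mathcal B_{i,t}\quad\text{and}\quad b_{i,t}(U)\le2L^{-2}.$$

(a) The family $\mathcal B_{i,t}$ is increasing and ignores $i$, and $Z$ is $(1/D)$-sparse. So each of the at most $L$ values of $t$ deletes $i$ with probability at most $2L^{-2}$.

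(b) Suppose $b_{i,t}(Y)>L^{-2}$, and colour $Y$ uniformly at random with $D$ colours. The expected number of colour classes in $\mathcal B_{i,t}$ exceeds $2L$. Hence $Y$ contains more than $2L$ pairwise disjoint members of $\mathcal B_{i,t}$.

The inequality of van den Berg & Kesten (1985) implies that a set $Y$ with independent elements contains $k$ pairwise disjoint members of an increasing family $\mathcal B$ with probability at most $\Pr(Y\in\mathcal B)^k$. By Lemma 8(a), $\Pr(b_{i,t}(Y)>L^{-2})\le K^{-2}$. So with probability at least $1-1/K$, every $i$ satisfies
$$b_{i,t}(U)\le b_{i,t}(Y)+1/D\le2L^{-2}.$$
On this event $F(U,V)\subset V^\circ$. Applying Lemma 8(b) conditionally on $V$ finishes the proof. □

### A.2. Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* Suppose first that $R\le\log L$. Fix $r<R$, write $t=t_r\in[\log L,L]$, and condition on a past in which $i^\star\in A_r$.

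Let $\theta_1$ be the grid point in $[\mu^\star-2\Delta/3,\mu^\star-\Delta/3)$, and let $\theta_k=\theta_1+(k-1)\Delta/3$ for $k\ge1$. Every $j\ne i^\star$ has $\theta_k-\mu_j\ge k\Delta/3$. By the sub-Gaussian tail bound, the three sets
$$Z^\ell_k=\{j\in A_r\setminus\{i^\star\}:\hat\mu_j^\ell\ge\theta_k\},\qquad\ell=1,2,3,$$
are $e^{-4k^2t}$-sparse. They are independent of each other.

Except with probability $3L^{-4}$, all three means of $i^\star$ are at least $\theta_1$. In that case $U_{\theta_1}=Z_1^1\cup\{i^\star\}$ and $V_{\theta_1}=(U_{\theta_1}\cap Z_1^2)\cup\{i^\star\}$. Lemma 1(a), applied given $Z_1^1$, shows that $i^\star\in W_{\theta_1}$ except with probability $3L^{-4}+2/L$.

For each $k$ with $k^2t\le L$, apply Lemma 1(b) with parameter $k^2t$, $Y=Z_k^1$ and $Z=Z_k^3$. Except with probability $2/K$, it gives $\mathcal C(W_{\theta_k}\setminus\{i^\star\})\le8T/(k^2t)$. The sets $Z^1_k$ with $k^2t>L$ are all empty except with probability $K^{-3}$. On these events,
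$$\mathcal C\Big(\bigcup_{k\ge1}W_{\theta_k}\Big)\le1+\frac{8T}{t}\cdot\frac{\pi^2}6\le\frac{15T}t .$$
Hence $i^\star\in A_{r+1}$ except with probability $3/L$ in total. If $i^\star\in A_R$, the last batch errs with probability at most $1/K$. The overall error probability is at most $3R/L+1/K\le1/4$.

By (1) and Lemma 6, the first batch uses $O(t_1N_\infty)$ probes. Batch $r\ge2$ uses $O(N_\infty t_r/t_{r-1})=O(L^{1/R}N_\infty)$ probes. The total is $O((\log L+RL^{1/R})N_\infty)$. This is $O(\varphi(R)N_\infty)$, because $L^{1/R}\ge e$ and $\varphi(R)\ge\log L$.

If $R>\log L$, the algorithm runs $\lfloor\log L\rfloor$ batches and uses $O(N_\infty\log L)=O(\varphi(R)N_\infty)$ probes. □

*Proof of Proposition 3.* Let $n=\lceil N_\infty/R\rceil$. The first batch fills a queue of $n$ readings for every arm. After each batch, simulate $n$ steps of $\mathcal A$, taking its readings from the queues. The next batch executes the simulated probes, which refills the queues. The simulation has the same law as a true run and ends within $R$ batches. Thus
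$$N_R\le N_\infty+17\,(N_\infty/R+L+1)\,\mathcal C([K]).$$
Finally, $L\,\mathcal C([K])\le5LT\le5N_\infty$, since $\Delta^2\le1/L$. □

### A.3. From Identification to Scheduling

In this subsection the probe set is $\mathcal P(\mathcal I)$.

**Lemma 9.** *$N_\infty\le33QL/(m\Delta^2)$.*

*Proof.* Go through the routes in order, using each $\lceil32L/(m\Delta^2)\rceil$ times. Each district enters stage $j$ with at most $d_j$ candidates, and all routes of $I_j$ read these candidates. For $j<h$, the district then keeps the $d_{j+1}$ with the best means in that stage. Return the arm with the best stage-$h$ mean over all districts.

A stage-$j$ mean deviates by $\Delta/2$ in a given direction with probability at most $\exp(-4\cdot2^jL/m)$. The best arm is dropped only if it deviates downwards or at least $d_{j+1}$ others deviate upwards. Since $d_j/d_{j+1}=2^{2^j}$, Markov's inequality bounds the probability that this ever happens by $\sum_j(1+2^{2^j})e^{-4\cdot2^j}<0.1$. The final comparison fails with probability at most $K^{-3}$. □

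A *schedule of load $\alpha$* is an array $s(a,r)\ge0$, $a\in[Q]$, $r\in[R]$, with sum at most $\alpha Q$. We write $s(B,J)$ for its sum over $B\times J$, and $s(B)=s(B,[R])$. Put
$$c_j=(d_j/M)^{1/2}=2^{-(2^j-1)/2},\qquad{\rm leak}(s,I)=\sum_{j=0}^hc_j\,s(I_j).$$
Note that $\sum_j2^jc_j<5$. Given $\beta>0$, define
$$z_1=60\beta+10,\qquad z_r=z_{r-1}+3\sum_{j:\,2^j\le z_{r-1}}s(I_j,r)\quad(r\ge2).\tag{3}$$
We say that $s$ *stalls* $I$ if ${\rm leak}(s,I)\le\beta$ and $z_R<m/2$.

**Lemma 10.** *Let $m$ be sufficiently large. Suppose that, for some $\beta$ and some random $I\in\mathcal I$, every fixed schedule of load $\alpha$ stalls $I$ with probability at least $1/2$. Then $N_R>\alpha Q/\Delta^2$.*

*Proof.* Consider an $R$-batch algorithm with budget $\alpha Q/\Delta^2$. Label each probe by one route to which it belongs. Let $s(a,r)$ be $\Delta^2$ times the number of probes of route $a$ in batch $r$. This is a random schedule of load $\alpha$.

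Draw $I$, and draw $i^\star$ uniformly from a fixed full district with itinerary $I$. Let $\tilde P$ be the law under which the first $n=\lceil m/(4\Delta^2)\rceil$ readings of $i^\star$ are $\mathcal N(\Delta,1)$ and all other entries are $\mathcal N(0,1)$.

*The schedule is nearly independent of $I$.* Let $\Lambda_i$ be the likelihood ratio of the first $n$ readings of arm $i$. Under $P_0$ these variables are independent, with mean $1$ and second moment at most $e^{m/4+1}$. Put $\epsilon=(e^{m/4+1}/M)^{1/2}$, which tends to $0$ as $m$ grows. Given $I$, the table has density $M^{-1}\sum_i\Lambda_i$ with respect to $P_0$, the sum running over the district. Its law is therefore within $\epsilon$ of $P_0$ in total variation. Consequently,
$$\tilde P(s\text{ stalls }I)\ge\tfrac12-\epsilon,\qquad\tilde P(i^\star\text{ is returned})\le M^{-1}\mathbb E_0\max_i\Lambda_i\le\epsilon.\tag{4}$$

*Stages used too early give few readings of $i^\star$.* Let $\Lambda_i(r)$ be the likelihood ratio of those of the first $n$ readings of $i$ that are seen in batches $1,\dots,r$. Call stage $j$ *open* in batch $r$ if $\Lambda_{i^\star}(r-1)>1/c_j$. No stage is open in batch $1$.

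Condition on $I$. Let $y_{ijr}$ be $\Delta^2$ times the number of readings of arm $i$ by routes of $I_j$ in batch $r$, so that $\sum_iy_{ijr}\le d_js(I_j,r)$. Let $\xi_r$ be the indicator of $\sum_jc_js(I_j,[r])\le\beta$. Both are determined before the readings of batch $r$. Let $E$ be the sum of $\xi_ry_{i^\star jr}$ over all pairs $(j,r)$ that are not open. Changing measure,
$$\tilde{\mathbb E}E=\frac1M\sum_{i,j,r}\mathbb E_0\big[\xi_r\,y_{ijr}\,\Lambda_i(r-1)\mathbf 1\{\Lambda_i(r-1)\le1/c_j\}\big]\le\mathbb E_0\sum_{j,r}\xi_r\,c_j\,s(I_j,r)\le\beta.$$
So $E\le20\beta$ with probability at least $0.95$.

*Open stages obey (3).* Let $x_r$ be $\Delta^2$ times the number of readings of $i^\star$ in batches $1,\dots,r$. For $u\le n$, the likelihood ratio of its first $u$ readings, multiplied by $e^{-u\Delta^2}$, is a $\tilde P$-martingale of mean one. By Ville's inequality, with probability at least $0.95$ we have $\Lambda_{i^\star}(r)\le20e^{x_r}$ for all $r$. In that case, a stage $j$ that is open in batch $r$ satisfies $2^j\le3x_{r-1}+10$.

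Suppose that these two events hold and that $s$ stalls $I$. Then all $\xi_r=1$, and
$$x_r\le20\beta+\sum_{r'=2}^r\ \sum_{j:\,2^j\le3x_{r'-1}+10}s(I_j,r').$$
By induction $3x_r+10\le z_r$. Hence $x_R<m/6$, and $i^\star$ is read fewer than $n$ times.

By (4), with $\tilde P$-probability at least $0.4-2\epsilon>1/4$, the algorithm errs after reading $i^\star$ fewer than $n$ times. This event has the same probability when all readings of $i^\star$ have mean $\Delta$. So the algorithm is not admissible. □

### A.4. Proof of Theorem 4

Put $\alpha=\varphi(R)/10^6$. We may assume $\alpha\ge1$, since $N_R\ge N_\infty$. Let
$$h=\lfloor\log_2L\rfloor,\qquad H=h+1,\qquad k=\lceil H\log(10HR)\rceil .$$
Take an ordered complete $H$-ary tree of depth $k$, with children numbered $0,\dots,h$. Give each leaf $m$ consecutive routes, so that $Q=mH^k$.

Draw an itinerary as follows. Choose a depth uniformly from $\{0,\dots,k-1\}$ and a uniform node $v$ at that depth. Independently for each $j$, choose a uniform leaf below child $j$ of $v$. Cut that leaf into intervals of $2^j$ routes, and let $I_j$ be a uniformly chosen one.

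Let $\mathcal I$ be the support of this distribution. The bound on $R$ gives
$$\log|\mathcal I|\le H\log Q=O\big(H^2\log H\log(10HR)\big)=o(L).$$
Since $M\le2^L$, we have $|\mathcal I|M\le K$. By Lemma 9, $N_\infty\le66Q/\Delta^2$. It remains to verify the hypothesis of Lemma 10, which we do with $\beta=150\alpha$.

Fix a schedule $s$ of load $\alpha$. Call a leaf *heavy* if the total of $s$ on its routes exceeds $10H\alpha m$. At most a fraction $1/(10H)$ of the leaves are heavy. For a uniformly random $j$, the leaf containing $I_j$ is uniform. So $I$ meets a heavy leaf with probability at most $0.1$. At this cost in probability, we set $s$ to zero on heavy leaves.

Let $\nu_u(r)$ be the average of $s(a,r)$ over the routes below a node $u$. Let $\gamma_v(r)$ be the maximum of $\nu_u(r)$ over the children $u$ of $v$. We claim that
$$\mathbb E\sum_r\gamma_v(r)\le e\alpha.\tag{5}$$

The function $\psi(a,b)=a\log(a/b)-a+b$ is nonnegative and satisfies $a\le(e-1)b+\psi(a,b)$. Therefore
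$$\gamma_v(r)\le(e-1)\nu_v(r)+\sum_{u\text{ child of }v}\psi(\nu_u(r),\nu_v(r)).$$
Let $X_\ell(r)$ be $\nu_u(r)$ at a uniform node $u$ of depth $\ell$. Since $\nu_v$ is the average over the children of $v$, the last sum has mean $H\,\mathbb E[X_{\ell+1}\log X_{\ell+1}-X_\ell\log X_\ell]$ when $v$ has depth $\ell$. These terms telescope. Using $X_k(r)\le10H\alpha$, then $\sum_rX_0(r)\le\alpha$ and Jensen's inequality, we obtain
$$\mathbb E\sum_r\gamma_v(r)\le(e-1)\alpha+\frac Hk\sum_rX_0(r)\log\frac{10H\alpha}{X_0(r)}\le(e-1)\alpha+\frac Hk\,\alpha\log(10HR).$$
This proves (5).

By construction, $\mathbb E[s(I_j,r)\mid v]\le2^j\gamma_v(r)$. Thus $\mathbb E\,{\rm leak}(s,I)\le15\alpha$. Each of the events ${\rm leak}(s,I)\le\beta$ and $\sum_r\gamma_v(r)\le30\alpha$ therefore fails with probability at most $0.1$.

Now condition on $v$. Until the nondecreasing sequence (3) reaches $2^j$, only stages below $j$ contribute to it. So the event $\{z_{r-1}\ge2^j\}$ is determined by $I_0,\dots,I_{j-1}$, and is independent of $I_j$. It follows that
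$$\mathbb E[z_r-z_{r-1}\mid v]\le3\gamma_v(r)\sum_j2^j\Pr(z_{r-1}\ge2^j\mid v)\le6\gamma_v(r)\,\mathbb E[z_{r-1}\mid v].$$
Here $z_1\le9010\alpha$. If $\sum_r\gamma_v(r)\le30\alpha$, the AM–GM inequality for $R$ factors gives
$$40\,\mathbb E[z_R\mid v]\le40z_1\prod_{r=2}^R(1+6\gamma_v(r))<\Big(1+\frac{10^6\alpha}R\Big)^R=L\le2m.$$
For such $v$, Markov's inequality gives $\Pr(z_R\ge m/2\mid v)\le0.1$.

Adding the four failure probabilities, the original schedule stalls $I$ with probability at least $0.6$. Lemma 10 now yields $N_R/N_\infty\ge\alpha/66$. □

### A.5. Proof of Theorem 5

It suffices to treat $R=\lfloor K^{1-\eta}\rfloor$. Let $\zeta=\eta/2$ and $\kappa=\zeta^2/2$, and choose
$$m=2^h\in(\eta L/8,\eta L/4],\qquad H=2^D\in(\sqrt h/2,\sqrt h],\qquad\alpha=e^{D\kappa^2/2}/960.$$
Let $k$ be the largest multiple of $D$ with $2^k\le K^{1-\eta/3}$. For large $K$ we have $1\le\alpha\le H$ and $R\le2^{(1-\zeta)k}$.

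**The itineraries.** Take an ordered binary tree of depth $k$ with $4m$ consecutive routes per leaf, so that $Q=4m2^k$. Divide its levels into $D$ *bands* of height $k'=k/D$.

We define recursively a random increasing sequence of leaves, the *word* of a node. The word of a leaf is the leaf itself. For a node $v$ at the top of a band, choose $\ell$ uniformly from $\{0,\dots,k'-1\}$ and a uniform descendant $y$ lying $\ell$ levels below $v$. In the subtree of each child of $y$, choose a uniform node at the bottom of the band. Concatenate the words of these two nodes, making all choices on the two sides independently. The word of the root has $H$ leaves, and the leaf at a uniformly random position is uniform.

Fix integers $0=j_0<\dots<j_H=h+1$ with consecutive differences at least $\lfloor\sqrt h\rfloor$. In the $u$-th leaf of the word, independently choose a uniform interval $B_u$ of $2^{j_u}\le2m$ routes, called a *block*. Place the stages $j_{u-1},\dots,j_u-1$ consecutively at the start of $B_u$. This defines an itinerary $I$. Given its leaf, any fixed position of a block equals a given route with probability at most twice the uniform one.

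Fix a schedule $s$ of load $\alpha$. A sequence of blocks *fits* in an interval $J\subset[R]$ if $J$ contains disjoint intervals $J_1<J_2<\cdots$ with $s(B_u,J_u)\ge|B_u|/48$ for every $u$. We show that each of the following fails with probability at most $0.1$:

(i) ${\rm leak}(s,I)\le100H\alpha$;

(ii) $s(B_u)\le20H\alpha|B_u|$ for all $u$;

(iii) $(B_1,\dots,B_H)$ does not fit in $[R]$.

The marginals just described give $\mathbb E\,s(I_j)\le2^{j+1}H\alpha$ and $\mathbb E\sum_us(B_u)/|B_u|\le2H\alpha$. Markov's inequality then handles (i) and (ii).

For (iii), say that $\omega\in[0,\infty)^R$ *dominates* a random sequence of blocks if, for every interval $J$, the sequence fits in $J$ with probability at most $\omega(J)=\sum_{r\in J}\omega(r)$. A mixture is dominated by the corresponding average of dominating vectors.

**Lemma 11.** *If two independent sequences are dominated by $\omega_0$ and $\omega_1$, their concatenation is dominated by*
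$$(1+\kappa^2/2)\,\frac{\omega_0+\omega_1}2-\kappa\min(\omega_0,\omega_1).$$

*Proof.* Fix $J=[a,b]$. Let $\tau_0$ be the least $r\in J$ such that the first sequence fits in $[a,r]$, or $+\infty$ if there is none. Let $\tau_1$ be the greatest $r\in J$ such that the second fits in $[r,b]$, or $-\infty$. The concatenation fits exactly when $\tau_0<\tau_1$.

Let $f$ be the leftmost unit of mass of $\omega_0$ on $J$, and $g$ the rightmost unit of mass of $\omega_1$ on $J$. If less than a unit is available, take all of it. Then $\Pr(\tau_0\le r)\le f([a,r])$ and $\Pr(\tau_1\ge r)\le g([r,b])$.

Put $x=(f(J)+g(J))/2$ and $o=\sum_r\min(f(r),g(r))$, so that $o\le x\le1$. By independence and stochastic domination,
$$\Pr(\tau_0<\tau_1)\le\sum_{r<r'}f(r)g(r')\le x^2-\frac{o^2}2\le x\big((1+\kappa^2/2)x-\kappa o\big)\le(1+\kappa^2/2)x-\kappa o.$$
The third inequality is $(o-\kappa x)^2\ge0$. Since $\kappa\le1/2$, the last expression is nondecreasing in each $f(r)$ and $g(r)$. We may therefore replace $f,g$ by $\omega_0,\omega_1$. □

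**Bounding the probability of fitting.** By Markov's inequality, a block in a leaf $v$ is dominated by $\omega_v(r)=\min\{1,96\,s(v,r)/(4m)\}$. Lemma 11 and averaging then give a dominating vector $\omega_v$ for each node $v$ at the top of a band.

Fix such a $v$ and a batch $r$. Let $X$ list the values $\omega_u(r)$ over the $2^{k'}$ descendants $u$ at the bottom of the band. Write $\bar X$ for their mean, which we may assume positive. Write $X_{y0},X_{y1}$ for their means below the two children of $y$. Then
$$\omega_v(r)=\bar X\,(1+\kappa^2/2-\kappa o),\qquad o=\mathbb E_y\min(X_{y0},X_{y1})/\bar X.$$

Draw a bottom node with probability proportional to $X$, one bit at a time. The conditional probability of the less likely value of the next bit has mean $o/2$, averaged over the $k'$ steps. A bit whose less likely value has probability $\pi$ has entropy at most $2\sqrt\pi$ bits. So the node has entropy at most $k'\sqrt{2o}$ bits. Its divergence from the uniform distribution is thus at least $k'(1-\sqrt{2o})\log2$.

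Let $\gamma=\zeta\kappa/(k'\log2)$ and $p=1/(1-\gamma)$, and write $|X|_p$ for the $p$-th power mean of $X$. By Jensen's inequality, $\log(|X|_p/\bar X)$ is at least $\gamma$ times that divergence. Hence
$$\frac{\omega_v(r)}{|X|_p}\le\exp\Big(\frac{\kappa^2}2-\kappa o-\zeta\kappa(1-\sqrt{2o})\Big)\le\exp\Big(\frac{3\kappa^2}2-\zeta\kappa\Big)=:\vartheta,$$
where we used $\zeta\sqrt{2o}-o\le\zeta^2/2=\kappa$.

Let $\bar\omega(r)$ be the mean of $\omega_v(r)$ over the leaves, so that $\sum_r\bar\omega(r)\le96\alpha$. Leaf values are at most $1$, so iterating over the bands gives $\omega_{\rm root}(r)\le\vartheta^D\bar\omega(r)^{1-\gamma}$. By Hölder's inequality and $R^\gamma\le e^{(1-\zeta)\zeta\kappa D}$,
$$\omega_{\rm root}([R])\le96\alpha\,\vartheta^DR^\gamma\le96\alpha\,e^{D(3\kappa^2/2-\zeta^2\kappa)}=96\alpha\,e^{-D\kappa^2/2}=0.1 .$$
So (i)–(iii) hold together with probability at least $0.7$.

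**Choosing a short list.** Round a schedule $s$ to $\tilde s$ by setting $\tilde s(a,[r])=\lfloor48s(a,[r])\rfloor/48$. Then $\tilde s$ is a schedule of load $\alpha$, and $s(a,J)\le\tilde s(a,J)+1/48$ for every interval $J$. There are at most $(QR+1)^{48\alpha Q}$ rounded schedules.

Sample $\lceil700\alpha Q\log(QR+1)\rceil$ independent itineraries, together with their blocks. By Hoeffding's inequality and a union bound, some resulting list $\mathcal I$ has the following property: every rounded schedule satisfies (i)–(iii) for at least half of $\mathcal I$. Moreover, $|\mathcal I|M\le K^{1-\eta/3+o(1)}K^{\eta/4}\le K$.

**Stalling.** Suppose $\tilde s$ satisfies (i)–(iii) for $I$, and set $\beta=101H\alpha$. Then ${\rm leak}(s,I)\le\beta$ and $s(B_u)\le21H\alpha|B_u|$.

Assume for contradiction that $z_R\ge m/2=|B_H|/4$. Let $r_u$ be the first $r$ with $z_r\ge|B_u|/4$, and let $r_0=0$. The stages in $B_u$ contribute to (3) only after batch $r_{u-1}$, and later stages only after batch $r_u$. Therefore
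$$|B_u|/4\le z_1+3\sum_{u'<u}s(B_{u'})+3\,s\big(B_u,(r_{u-1},r_u]\big).$$
The first two terms on the right total $O(H\alpha2^{-\sqrt h})|B_u|$. As $H\alpha\le h$, this is at most $|B_u|/8$ for large $K$. Hence $s(B_u,(r_{u-1},r_u])\ge|B_u|/24$, and so $\tilde s(B_u,(r_{u-1},r_u])\ge|B_u|/48$ for every $u$. This contradicts (iii).

Thus every schedule of load $\alpha$ stalls at least half of $\mathcal I$. Lemmas 9 and 10 give
$$\frac{N_R}{N_\infty}\ge\frac{\eta\alpha}{264}\ge c\,\eta\,h^{\eta^4/(256\log2)}.$$
Since $256\log2<200$ and $h\ge\log\log K$ for large $K$, the theorem follows. □
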